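\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\I}{\mathcal I}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}

\title{Optimal Hurst Exponent Estimation with Quantum Cosine Readout}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
What is the smallest error with which a quantum protocol can recover the Hurst exponent $H$ from $Q$ queries to one amplitude-encoded fractional Brownian path of length $n$? Vidakovic proved a central limit theorem for a wavelet estimator under identification conditions and budgets with $Q/n^{2H}\to\infty$. With a different readout we remove both restrictions and obtain the optimal variance. We measure the mirrored path in the Fourier basis and apply a one-step fit to the counts. The studentized estimator is asymptotically standard normal whenever $n,Q\to\infty$, at any relative speed. A local minimax bound shows that no joint measurement of the $Q$ copies improves its variance, even by a constant factor. For coherent circuits with at most $D$ queries each, we prove that the minimax rate is $n^{-1/2}+(QD)^{-1/(4H+2)}$ for every $1\le D\le Q$, attained without knowledge of $H$ and without logarithmic loss. Root-$n$ accuracy therefore takes order $n^{1+2H}$ copies, or order $n^{1/2+H}$ coherent queries. We also attain the exact constant in two ranges of depth, one on each side of $D=Q^{H/(1+H)}$.
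\end{abstract}

\section{Introduction}\label{sec:intro}

How much information about the Hurst exponent $H$ is contained in $Q$ preparations of one amplitude-encoded path of fractional Brownian motion (fBm), and is there a simple measurement that extracts all of it? Fine scales have many coefficients, so their energies vary little between records, but a measurement seldom lands on them. Coarse scales are seen often and have few coefficients. The best scale depends on the budget, on the unknown $H$, and on the random norm of the path.

Vidakovic \cite{V1} introduced this problem and analysed a fit to a fixed number of the finest wavelet levels of the mirrored path. His main result, Theorem~7 of \cite{V1}, states that the studentized estimator is asymptotically standard normal if three identification conditions hold and the count at every level diverges. For a record of length $n$ the shares of those levels are of order $n^{-2H}$. The theorem thus requires $Q/n^{2H}\to\infty$, and the variance it gives is of order $n^{-1}+n^{2H}/Q$ at best. It does not cover amplitude estimation, and \cite{V1} has no lower bound for finite budgets. A companion paper \cite{V2} shows that a Fourier-basis measurement can simulate the scale readout of a quantum continuous wavelet transform, and compares the resulting estimators of $H$ by simulation.

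We determine the optimal accuracy. Put $T=Q$ when only copies of the state are available, and $T=QD$ when circuits may make up to $D$ coherent queries. Section~\ref{sec:calibration} defines an explicit random information $\I$ of order
\begin{equation}\label{eq:m}
m=\min\{n,\ T^{1/(1+2H)}\}.
\end{equation}
Theorem~\ref{thm:clt}(a) constructs, from one fixed single-copy measurement, an estimator with $\sqrt{\I}(\widehat H-H)\to N(0,1)$. It needs no relation between $n$ and $Q$ and no identification hypothesis, and any number of counts may be zero. Theorem~\ref{thm:lower} shows that no protocol has a smaller local minimax risk, whether or not it is adaptive or measures the copies jointly. The same bound holds under coherent access. There Proposition~\ref{prop:pilot} attains its rate at every depth, and Theorem~\ref{thm:clt}(b) attains its constant in two ranges of depth. For example, at $Q=n^{2H}$ the fine-level counts used in \cite{V1} stay bounded, while our error is of order $n^{-H/(1+2H)}$.

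The closest earlier work on optimality is in quantum optics. Ng et al.\ \cite{Ng} bound the quantum Fisher information for the spectrum of a stationary Gaussian signal observed over a long time, and show that spectral photon counting matches the bound for weak modulation; see also \cite{Gardner,SuiTsang}. Using extended convexity \cite{AR}, they divide a change of parameter, frequency by frequency, between the law of the signal and the quantum state. We borrow that idea, and our weights $\mu/(1+2\mu)$ have the form of theirs. Their analysis does not apply to an encoded fBm path, which is nonstationary, pinned at its first sample, and divided by a random norm that remains in the limit. It also concerns Fisher information, whereas we bound the risk of arbitrary estimators, by an argument of van Trees type \cite{GillLevit}.

Several other ingredients have precedents. The exponent $1/(4H+2)$ is known for classical fBm in additive noise \cite{GH,Szymanski,CK}, and our choice of scale for the pilot follows Gloter and Hoffmann \cite{GH}. The cosine transform is known to diagonalize Brownian and fractional covariances exactly or approximately \cite{Davies,GuptaJoshi}; Lemma~\ref{lem:cov} is a quantitative version, in the spirit of Robinson's bounds for Fourier coefficients \cite{Robinson}. Our deep circuits use the mean-estimation unitary of Kothari and O'Donnell \cite{KO}. The mirror circuit, and the use of asymptotic independence from the path norm, come from \cite{V1}.

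\section{Setting}\label{sec:setting}

We keep the model of \cite{V1} and enlarge the class of protocols.

\paragraph{Record.}
Let $B_t=x_0+\dots+x_t$ for $0\le t<n$, where $x$ is fractional Gaussian noise with exponent $H$ in a known nondegenerate compact interval $\Theta\subset(0,1)$, and let $N=2n=2^J$. The state $\ket B=\|B\|^{-1}\sum_tB_t\ket t$ does not depend on the variance of $x$, so we take that variance to be one.

\paragraph{Cosine shares.}
Put $\omega_k=\pi k/n$. The vectors $e_0(t)=n^{-1/2}$ and $e_k(t)=\sqrt{2/n}\cos\{\omega_k(t+\frac12)\}$, $1\le k<n$, form an orthonormal basis. Define
$$
\xi_k=n^{-H-1/2}\langle e_k,B\rangle,\qquad S=\sum_{k=0}^{n-1}\xi_k^2,\qquad p_k=\xi_k^2/S .
$$
The normalized squared norm $S$ is not observed, and $\E S\le1$. Sums over $k$ without limits run over $1\le k<n$.

\paragraph{Access model.}
Under \emph{sampling access} a protocol is any measurement of $\ket B^{\otimes Q}$, and $T=Q$. Under \emph{coherent access of depth} $D\le Q$, a protocol runs a sequence of circuits, each chosen in view of the earlier outcomes and each ending with a measurement of all its registers. A circuit makes at most $D$ queries to a fixed unitary $\A_B$ with $\A_B\ket0=\ket B$, to its inverse, or to their controlled versions. At most $Q$ queries are made in all, and $T=QD$. The case $D=Q$ is the unrestricted query model. A protocol must work for every unitary $\A_B$ that prepares $\ket B$. Measurements have finitely many outcomes, and classical randomization is allowed.

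\paragraph{Limits.}
We let $n\to\infty$ and $Q\to\infty$ along an arbitrary sequence, so that $m=m(H)$ in \eqref{eq:m} diverges. Upper bounds are uniform in $H\in\Theta$: they hold along every sequence of exponents. Constants in $\lesssim$ and $\asymp$ may depend on $\Theta$ and on quantities declared fixed, but not on $n,Q,D,H$. The norms $\|\cdot\|$ and $\|\cdot\|_F$ of a matrix are the operator and Frobenius norms.

\section{Circuits}\label{sec:circuits}

\subsection{Cosine Readout}

The mirror circuit of \cite{V1} applies a Hadamard gate to a new leading qubit and flips all other qubits under its control. It encodes $(B_0,\dots,B_{n-1},B_{n-1},\dots,B_0)$. Let $\A$ be the preparation followed by the mirror and the Fourier transform of order $N$, and let $\psi=\A\ket0$. This is the usual route from Fourier to cosine transforms \cite{KR}.

\begin{proposition}[Cosine readout]\label{prop:cos}
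Measure $\psi$ in the computational basis and report the outcome $l$ as the frequency $k=\min(l,N-l)$. Then frequency $k$ has probability $p_k$ for $0\le k<n$.
\end{proposition}

\begin{proof}
Pairing the indices $t$ and $N-1-t$ shows that the amplitude at $l=k$ or $l=N-k$ has modulus $(n\|B\|^2)^{-1/2}|\sum_tB_t\cos\{\omega_k(t+\frac12)\}|$. Its square is $p_0$ for $k=0$, is $p_k/2$ for $0<k<n$, and vanishes for $k=n$.
\end{proof}

This is the only circuit needed under sampling access. The rest of the section concerns coherent access. We write $\langle W\rangle=\langle\psi,W\psi\rangle$ and note that the reflection $2\psi\psi^\dagger-I$ costs two queries.

\subsection{Amplitudes at Bounded Depth}

The optimal tradeoff between depth and queries in amplitude estimation is known, with better tails than we need \cite{AGK,EK}. We include a short proof of the version we use.

\begin{lemma}[Amplitude estimation]\label{lem:ae}
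Let $\Pi$ be a known projector, $a=\|\Pi\psi\|$, and $1\le d\le q$. A protocol with $q$ queries and depth $d$ returns $\hat a$ with
$$
\Pr\{|\hat a-a|>x(qd)^{-1/2}\}\lesssim1/x\qquad(x>0).
$$
For $d=1$ one may take the square root of the relative frequency of $\Pi$ in $q$ shots.
\end{lemma}

\begin{proof}
A binomial frequency from $r$ trials satisfies $\E(\sqrt{\hat p}-\sqrt p)^2\le1/r$. Applying this also to $1-p$ gives $\E(\arcsin\sqrt{\hat p}-\arcsin\sqrt p)^2\lesssim1/r$. This settles bounded $d$. For large $d$, use an ancilla to reduce the amplitude to $\sin\theta=a/4$, so that $\theta\le\pi/12$. Let $r$ be the largest odd integer not exceeding $q/d$.

\emph{Coarse estimate.} By \cite[Theorems 11 and 12]{BHMT}, a circuit with at most $d/2$ queries estimates $\theta$ with an error that exceeds $x/d$ with probability at most $c_0/x$, for an absolute constant $c_0\ge1$. Let $\tilde\theta$ be the median of $r$ runs, projected onto $[0,\pi/12]$. For $x\ge x_0=16c_0$,
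\begin{equation}\label{eq:median}
\Pr(|\tilde\theta-\theta|>x/d)\le2^r(c_0/x)^{(r+1)/2}\lesssim2^{-r}/x .
\end{equation}

\emph{Refinement.} Let $\mathcal J$ be the set of nonnegative angles within $x_0/d$ of $\tilde\theta$, and let $\eta=\pi/(12x_0)$. There is an odd $t\le d/2$ with $t\asymp d$ such that $t\mathcal J$ lies between consecutive multiples of $\pi/2$. Indeed, if $\tilde\theta<\pi/(\eta d)$, take the largest odd $t\le d/(x_0+\pi/\eta)$. Otherwise let $t$ run through the odd integers in $[\eta d,2\eta d]$. Then $t\tilde\theta$ travels at least $2\pi/3$ in steps of at most $\pi/6$, so it visits $[\pi/6,\pi/3]$ modulo $\pi/2$, while $tx_0/d\le\pi/6$.

Run the Grover circuit with $t$ queries $r$ times. Its success probability is $\sin^2t\theta$. Invert the observed frequency on the known branch and project onto $\mathcal J$ to obtain $\hat\theta$. If $\theta\in\mathcal J$, the conditional mean squared error is $\lesssim1/(rd^2)$. If not, the error is at most $2|\tilde\theta-\theta|$, and by \eqref{eq:median} this case produces an error above $x/(d\sqrt r)$ with probability $\lesssim2^{-r}\sqrt r/x$. Put $\hat a=4\sin\hat\theta$.
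\end{proof}

\subsection{Weighted Shares}

An exact constant requires more than Lemma~\ref{lem:ae}. We need to estimate a weighted sum of shares with the variance that $QD$ independent shots would give.

\begin{proposition}[Weighted shares]\label{prop:mean}
Consider a sequence of deterministic states $\psi$, known real diagonal matrices $W$ with $\|W\|\lesssim1$, and known numbers $\tau>0$ such that
$$
\langle W^2\rangle/\tau^2\to1,\qquad T\tau^2\to\infty,\qquad\langle W\rangle=O(\tau T^{-1/2}).
$$
Let $\Pi$ project onto the range of $W$, let $D$ be odd, and let $D/Q\to0$. If either (i) $D^2\langle\Pi\rangle\to0$ or (ii) $D\tau\to\infty$, a coherent protocol returns $\widehat W$ with $\sqrt T(\widehat W-\langle W\rangle)/\tau\to N(0,1)$.
\end{proposition}

\begin{proof}
In both cases $\widehat W$ is the average of the outputs of $\lfloor Q/D\rfloor$ identical circuits.

\emph{Shallow circuits.} Amplify $\Pi$ with $D$ queries, measure the index $l$, and output $W_{ll}/D^2$. With $\sin^2\theta=\langle\Pi\rangle$, every probability in the range of $\Pi$ is multiplied by $\sin^2D\theta/\sin^2\theta\sim D^2$. The output therefore has mean $\{1+o(1)\}\langle W\rangle$ and variance $\{1+o(1)\}\tau^2/D^2$. Each term of the average is $O(1/T)=o(\tau T^{-1/2})$, so Lindeberg's theorem applies.

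\emph{Deep circuits.} Put $Y=W/\tau$, $\delta=\langle Y\rangle=O(T^{-1/2})$ and $v=(I+iY)\psi$, so that $\|v\|^2\to2$. Take the smallest odd $d\ge3$ for which $b=\sqrt2/\sin(\pi/2d)$ is at least $\|I+iY\|$. Then $d=O(1/\tau)=o(D)$. An index-controlled gate on a flag qubit applies $(I+iY)/b$ on the success branch. After amplitude amplification with $d$ queries, that branch has probability $\sin^2\{d\arcsin(\|v\|/b)\}\to1$, and it contains exactly $v/\|v\|$.

Following \cite{KO}, let $U=(2\psi\psi^\dagger-I)(I-iY)(I+iY)^{-1}$. Direct calculation gives $Uv=v-2i\delta\psi$. Hence $\|U^{-t}v-v\|\le2t|\delta|$, and since $\langle v,\psi\rangle=1-i\delta$,
$$
\langle v,U^{2j}v\rangle=\|v\|^2-2i\delta\sum_{t=0}^{2j-1}\langle U^{-t}v,\psi\rangle=\|v\|^2-4ij\delta+O(j^2\delta^2).
$$
Let $2j=D-d$, and let an ancilla in uniform superposition select $U^j$ or $U^{-j}$. As is standard in phase estimation, the two branches share their $j$ reflections and only the diagonal gates are controlled, so this costs $2j$ queries. The imaginary quadrature of the ancilla gives a sign with mean $-\operatorname{Im}\langle v,U^{2j}v\rangle/\|v\|^2$. Output $\tau/D$ times this sign if the flag shows success, and zero otherwise. The output has variance $\{1+o(1)\}\tau^2/D^2$ and mean $\{1+o(1)\}\langle W\rangle+O(\tau D/T)$. Since $D/T=o(T^{-1/2})$, Lindeberg's theorem again gives the claim.
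\end{proof}

\section{Estimating the Hurst Exponent}\label{sec:hurst}

\subsection{Calibration}\label{sec:calibration}

With $\kappa_H=\Gamma(1+2H)\sin(\pi H)/\pi^{1+2H}$, define
$$
\lambda_k(H)=\kappa_H\sum_{j\in\mathbb Z}|k+2nj|^{-1-2H}\quad(1\le k<n),\qquad\ell_k(H)=\partial_H\log\lambda_k(H).
$$
Factoring out the term $j=0$ shows that
\begin{equation}\label{eq:lambda}
\log\lambda_k(H)=-(1+2H)\log k+O(1),
\end{equation}
where the remainder and each of its derivatives in $H$ are bounded on compact subsets of $(0,1)$, uniformly in $k$ and $n$. Put $y_k=\xi_k/\sqrt{\lambda_k(H)}$ for $1\le k<n$ and $y_n=B_0$. The vector $y$ determines the record. The next lemma, proved in Appendix~\ref{app:cov}, says that it is close to white noise. A dot denotes $\partial_H$.

\begin{lemma}[Covariance of the cosine coefficients]\label{lem:cov}
Write $R=\Cov y=I+E$ and $\bar E_{kl}=|E_{kl}|+|\dot E_{kl}|$. Then $\|\bar E\|+\|R^{-1}\|\lesssim1$, and for $k<n$
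$$
|E_{kk}|\lesssim1/k,\qquad\sum_{l=1}^n\bar E_{kl}^2\lesssim1/k .
$$
\end{lemma}

Two consequences are used throughout. Since $S\ge\lambda_1y_1^2$, both $S$ and $1/S$ are bounded in probability. Also, $\Var(y^\top Gy)\lesssim\|G\|_F^2$ for every matrix $G$, and so for deterministic $a_k$
\begin{equation}\label{eq:l2}
\E\Big\{\sum_ka_k(y_k^2-1)\Big\}^2\lesssim\sum_ka_k^2+\Big(\sum_k|a_k|/k\Big)^2\lesssim\sum_ka_k^2 .
\end{equation}

For a candidate value $(h,s)$ of $(H,S)$, write $\ell_k=\ell_k(h)$ and put
$$
\mu_k=\frac{T\lambda_k(h)}s,\qquad\nu_k=\frac{\mu_k}{1+2\mu_k},\qquad\bar\ell=\frac{\sum_k\nu_k\ell_k}{\sum_k\nu_k},\qquad w_k=\frac{\ell_k-\bar\ell}{1+2\mu_k},\qquad\rho_k=w_k\mu_k .
$$
The \emph{information} is
\begin{equation}\label{eq:info}
\I(h,s)=\sum_k\nu_k(\ell_k-\bar\ell)^2=\min_c\sum_k\nu_k(\ell_k-c)^2 .
\end{equation}
These definitions are suggested by a Poisson count with random mean $\mu_k\chi^2_1$, whose variance is $\mu_k+2\mu_k^2$, but the proofs do not assume that model. By direct algebra,
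\begin{equation}\label{eq:ident}
\sum_k\rho_k=0,\qquad\ell_k-\bar\ell=w_k+2\rho_k,\qquad\I=\sum_k\rho_k(\ell_k-\bar\ell)=2\sum_k\rho_k^2+\sum_kw_k^2\mu_k .
\end{equation}
The last two sums will be the record variance and the shot variance.

Let $L_k=1+|\log(k/m)|$, $\mu_k^\circ=T\lambda_k(H)$ and $\epsilon=\frac1{10}\min\Theta$. By \eqref{eq:m} and \eqref{eq:lambda},
\begin{equation}\label{eq:sum}
\min(1,\mu_k^\circ)\asymp\min\{1,(m/k)^{1+2H}\},\qquad\sum_ke^{4\epsilon L_k}\min(1,\mu_k^\circ)\lesssim m .
\end{equation}

\begin{lemma}[Regularity of the weights]\label{lem:weights}
Fix $K>1$, and evaluate the quantities above at $(H+u/\log m,s)$ with $(u,s)\in\mathcal R=[-1,1]\times[1/K,K]$. For large $m$, uniformly on $\mathcal R$,
$$
\bar\ell=-2\log m+O(1),\qquad|\ell_k-\bar\ell|\lesssim L_k,\qquad\I\asymp m,\qquad|\nabla_{u,s}\I|\lesssim m .
$$
Moreover $w_k$ and its derivatives in $(u,s)$ up to order three are $O(\bar w_k)$, where $\bar w_k=e^{\epsilon L_k}/(1+\mu_k^\circ)$.
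\end{lemma}

\begin{proof}
By \eqref{eq:lambda}, the derivatives of $\log\mu_k$ are $O(1+L_k/\log m)$, and so is $\log(\mu_k/\mu_k^\circ)$. Both $\nu_k$ and $1/(1+2\mu_k)$ are logistic functions of $\log\mu_k$, so their derivatives up to order three are at most $O(L_k^3)$ times their values. The function $\ell_k+2\log m$ is $O(L_k)$ and has bounded derivatives. By \eqref{eq:sum}, $\sum_k\nu_k\asymp m$, and the weighted average $\bar\ell+2\log m$ is bounded together with its derivatives up to order three. The upper bounds follow from the product rule, since $e^{\epsilon L_k}$ absorbs powers of $L_k$ and the factor $e^{O(L_k/\log m)}$. Finally, for a small fixed $\delta$, every $k\in[\delta m,2\delta m]$ has $\nu_k\gtrsim1$ and $|\ell_k-\bar\ell|\ge1$. Thus $\I\gtrsim m$.
\end{proof}

\subsection{Estimator}\label{sec:estimator}

The estimator consists of a pilot and one correction. For $0\le j\le J-2$ define the tail shares and their calibration,
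$$
P_j=\sum_{2^j\le k<n}p_k,\qquad G_j(h)=\sum_{2^j\le k<n}\lambda_k(h).
$$
By \eqref{eq:lambda}, $G_j(h)\asymp2^{-2jh}$ and $\partial_h\log G_j=-2j\log2+O(1)$. We can therefore fix an integer $j_0$, depending only on $\Theta$, such that $\log(G_{j-j_0}/G_j)$ has derivative at least one on $\Theta$ for all $j_0\le j\le J-2$.

The pilot first obtains estimates $\hat a_j$ of $\sqrt{P_j}$ and selects
$$
\hat\jmath=\max\{j\le J-2:\ \hat a_j^2\ge2^j/T\}.
$$
It then obtains estimates $\hat P_j$ for $j=\hat\jmath$ and $j=\hat\jmath-j_0$, and sets
$$
\tilde H=\arg\min_{h\in\Theta}\Big|\log\frac{G_{\hat\jmath-j_0}(h)}{G_{\hat\jmath}(h)}-\log\frac{\hat P_{\hat\jmath-j_0}}{\hat P_{\hat\jmath}}\Big|,\qquad\tilde S=\frac{G_{\hat\jmath}(\tilde H)}{\hat P_{\hat\jmath}} .
$$
Undefined quantities receive arbitrary default values.

Under sampling access we apply the cosine readout to all $Q$ copies, and both $\hat a_j^2$ and $\hat P_j$ are the relative frequency of $\{k\ge2^j\}$. Under coherent access we use Lemma~\ref{lem:ae}, always with $d=\min(D,q)$. The estimate $\hat a_j$ receives $q_j=\lfloor2^{-j/4}Q/20\rfloor$ queries and is zero if $q_j=0$. Each of the two estimates $\hat P_j^{1/2}$ receives $\lfloor Q/3\rfloor$ new queries. The total is at most $Q$.

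\begin{proposition}[Rate at every depth]\label{prop:pilot}
Under sampling access, and under coherent access of any depth $1\le D\le Q$,
$$
\tilde H-H=O_p(m^{-1/2}),\qquad\tilde S/S-1=O_p(m^{-1/2}\log m).
$$
\end{proposition}

\begin{proof}
By \eqref{eq:l2},
\begin{equation}\label{eq:tail}
\E\{SP_j/G_j(H)-1\}^2\lesssim2^{-j}.
\end{equation}
Put $t_j=(2^j/T)^{1/2}$. If $q_j\ge1$, then $q_j\min(D,q_j)\gtrsim2^{-j/2}T$. If $q_j=0$, then $T\le Q^2\lesssim2^{j/2}$, and the error of $\hat a_j$ is at most $1\lesssim2^{-j/4}t_j$. In both cases, and also under sampling access, Lemma~\ref{lem:ae} yields
\begin{equation}\label{eq:select}
\Pr\big(|\hat a_j-\sqrt{P_j}|>t_j/2\ \big|\ B\big)\lesssim2^{-j/4}.
\end{equation}

\emph{Selected level.} Fix a small $\delta>0$, and take $j$ with $\delta m\le2^j<2\delta m$. Since $T\ge m^{1+2H}$, \eqref{eq:tail} gives $P_j/t_j^2\gtrsim1/(\delta S)$ with probability tending to one, with a constant independent of $\delta$. By \eqref{eq:select}, $\limsup\Pr(2^{\hat\jmath}<\delta m)$ tends to zero with $\delta$.

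In the other direction, suppose that some $j\le J-2$ has $2^j\ge m/\delta$. Then $T=m^{1+2H}$, and the first such $j$ has $P_j/t_j^2\lesssim\delta/S$ with probability tending to one. This ratio decreases in $j$, and the sum of the bounds \eqref{eq:select} over all these $j$ tends to zero. Hence $\limsup\Pr(2^{\hat\jmath}\ge m/\delta)$ also tends to zero with $\delta$, and $\hat\jmath-\log_2m=O_p(1)$.

\emph{Error.} With arbitrarily high probability both selected indices lie in a deterministic set of bounded size on which $2^j\asymp m$. There \eqref{eq:tail} gives a relative record error $O_p(m^{-1/2})$. Lemma~\ref{lem:ae} gives a relative measurement error $O_p(m^HT^{-1/2})=O_p(m^{-1/2})$. Thus $S\hat P_j/G_j(H)=1+O_p(m^{-1/2})$ at both indices. The choice of $j_0$ proves the first claim, and $|\partial_h\log G_j|\lesssim\log m$ proves the second.
\end{proof}

From now on a tilde denotes evaluation at $(\tilde H,\tilde S)$. Under sampling access let $C_k$ be the number of the $Q$ shots with frequency $k$, and define
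\begin{equation}\label{eq:onestep}
\widehat H=\tilde H+\tilde\I^{-1}\sum_k\tilde w_kC_k .
\end{equation}
The same shots serve the pilot and the correction. No logarithm of an individual count is taken.

\subsection{Asymptotic Distribution}

\begin{theorem}[Asymptotic normality with the optimal variance]\label{thm:clt}
\leavevmode

\emph{(a) Sampling access.} Let $n,Q\to\infty$ at any relative speed. Uniformly in $H\in\Theta$, the estimator \eqref{eq:onestep} satisfies
\begin{equation}\label{eq:clt}
\tilde\I^{1/2}(\widehat H-H)\xrightarrow{d}N(0,1),\qquad\tilde\I/\I(H,S)\xrightarrow{p}1 .
\end{equation}

\emph{(b) Coherent access.} Let $D$ be odd and $D/Q\to0$. Suppose that, uniformly in $H\in\Theta$, $T\lesssim n^{1+2H}$ and $D/Q^{H/(1+H)}$ tends either to zero or to infinity. Then a protocol of depth $D$ with $Q$ queries returns $\widehat H$ and $\tilde\I$ that satisfy \eqref{eq:clt} with $T=QD$.
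\end{theorem}

\begin{proof}
Fix $K$ and work on the event $2/K\le S\le K/2$, whose probability is arbitrarily close to one for large $K$. By Proposition~\ref{prop:pilot}, $\tilde u=(\tilde H-H)\log m$ and $\tilde S-S$ tend to zero in probability. Lemma~\ref{lem:weights} then gives the second half of \eqref{eq:clt}.

\emph{Drift.} Put $\delta=H-\tilde H=O_p(m^{-1/2})$. By \eqref{eq:lambda}, $\mu_k(H,S)/\tilde\mu_k=(\tilde S/S)\exp\{\delta\tilde\ell_k+O(\delta^2)\}$ uniformly in $k$. Write $c=\bar\ell(\tilde H,\tilde S)$, so that $\delta c=o_p(1)$. Expanding the exponential and using \eqref{eq:ident}, with \eqref{eq:sum} for the remainder,
\begin{equation}\label{eq:drift}
\sum_k\tilde w_k\mu_k(H,S)=\frac{\tilde S}Se^{\delta c}\sum_k\tilde\rho_k\,e^{\delta(\tilde\ell_k-c)+O(\delta^2)}=\{1+o_p(1)\}\{\delta\tilde\I+O_p(\delta^2m)\}.
\end{equation}
This equals $\delta\tilde\I+o_p(\sqrt m)$.

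\emph{Removing the pilot.} With the weights evaluated at $(H+u/\log m,s)$, define three processes on $\mathcal R$:
$$
X_1=\frac1{\sqrt m}\sum_kw_k\mu_k^\circ(y_k^2-1),\quad X_2=\frac1{\sqrt m}\sum_kw_k^2\mu_k^\circ(y_k^2-1),\quad X_3=\frac1{\sqrt m}\sum_kw_k(C_k-Qp_k).
$$
By \eqref{eq:l2}, \eqref{eq:sum} and Lemma~\ref{lem:weights}, $X_1$, $X_2$ and their derivatives up to order three have bounded second moments. Given the record the counts are multinomial, with means $Qp_k=\mu_k^\circ y_k^2/S$. The corresponding conditional second moments for $X_3$ are therefore $\lesssim(mS)^{-1}\sum_k\bar w_k^2\mu_k^\circ y_k^2=O_p(1)$. The Sobolev embedding $W^{3,2}(\mathcal R)\subset C^1(\mathcal R)$ shows that all three processes have $C^1$ norm $O_p(1)$.

We may thus replace the argument $(\tilde u,\tilde S)$ by $(0,S)$, although the pilot uses the same data. Together with \eqref{eq:drift} this gives
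\begin{equation}\label{eq:linear}
m^{-1/2}\tilde\I\,(\widehat H-H)=X_1(0,S)/S+X_3(0,S)+o_p(1).
\end{equation}

\emph{Shot term.} Evaluate the weights at $(H,S)$. Given the record, $X_3(0,S)$ is a sum of $Q$ independent centred variables. The sum of their third absolute moments is $\lesssim m^{-3/2}Q\sum_k\bar w_k^3p_k=O_p(m^{-1/2})$. Because $\sum_k\rho_k=0$, the conditional variance is
$$
\frac1m\sum_kw_k^2\mu_k+\frac{X_2(0,S)}{S\sqrt m}-\frac{X_1(0,S)^2}{QS^2}=\frac1m\sum_kw_k^2\mu_k+o_p(1).
$$
The conditional characteristic function of $X_3(0,S)$ is therefore $\exp\{-t^2\sum_kw_k^2\mu_k/(2m)\}+o_p(1)$, uniformly for bounded $t$.

\emph{Record term.} Conditioning on the record in \eqref{eq:linear} reduces the characteristic function of $\tilde\I^{1/2}(\widehat H-H)$ to the expectation of $\Psi(S)$, where
$$
\Psi(s)=\exp\Big\{\frac{it}{\sqrt\I}\sum_k\rho_k(y_k^2-1)-\frac{t^2}{2\I}\sum_kw_k^2\mu_k\Big\}\quad\text{evaluated at }(H,s).
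$$
On $[1/K,K]$ this random function is bounded by one and has Lipschitz constant $O_p(1)$. Take a finite smooth partition of unity $(g_i)$ on that interval, with small supports, and a point $s_i$ of the interval in each support. Then $\Psi(S)$ may be replaced by $\sum_ig_i(S)\Psi(s_i)$, with an expected error whose upper limit vanishes with the mesh. The coefficients $a_k=\rho_k(H,s_i)/\sqrt{\I(H,s_i)}$ are deterministic, with $\sum_ka_k^2\le\frac12$ and $\max|a_k|\lesssim m^{-1/2}\log m$. Lemma~\ref{lem:indep} below and \eqref{eq:ident} give
$$
\E\{g_i(S)\Psi(s_i)\}=e^{-t^2/2}\,\E g_i(S)+o(1).
$$
Summing over $i$, refining the partition and letting $K\to\infty$ proves (a).

\emph{Coherent access.} Fix $\eta\in(0,1)$ and a smooth function $\chi:(0,\infty)\to[0,1]$ with compact support that equals one on $[1/\kappa,\kappa]$, where $\kappa$ is large given $K$. Define $\bar\ell^\chi$ and $\I^\chi$ by replacing $\nu_k$ with $\chi(\mu_k)\nu_k$, and put
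$$
w_k^\chi=\chi(\mu_k)\frac{\ell_k-\bar\ell^\chi}{1+2\mu_k}.
$$
Then $\sum_kw_k^\chi\mu_k=0$ and $\sum_kw_k^\chi\mu_k\ell_k=\I^\chi$. Since now $T\asymp m^{1+2H}$, these weights are bounded and supported on $k\asymp m$. The proof of Lemma~\ref{lem:weights} applies to them, with constants depending on $\chi$, and so do \eqref{eq:drift} and the bounds for $X_1$ and $X_2$.

Spend $\lfloor\eta Q\rfloor$ queries on the pilot, which preserves its rates. Let $W$ be diagonal with entry $\tilde w_k^\chi$ at frequency $k$ for $1\le k<n$ and zero elsewhere, and let $\tau^2=T^{-1}\sum_k(\tilde w_k^\chi)^2\tilde\mu_k\asymp m/T\asymp m^{-2H}$. The bound for $X_2$ gives $\langle W^2\rangle/\tau^2\to1$ in probability. The bound for $X_1$ and \eqref{eq:drift} give $T\langle W\rangle=O_p(\sqrt m)$, and \eqref{eq:tail} gives $\langle\Pi\rangle=O_p(m^{-2H})$. Also $(D/m^H)^{1+2H}\asymp D^{1+H}/Q^H$. Thus Proposition~\ref{prop:mean} applies to the remaining queries, conditionally on the record and the pilot, in case (i) or in case (ii).

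Put $\widehat H=\tilde H+T\widehat W/\tilde\I^\chi$. Then \eqref{eq:linear} holds for the tapered quantities, with $m^{-1/2}T(\widehat W-\langle W\rangle)$ in place of $X_3$. This term is conditionally asymptotically normal, with variance $\{(1-\eta)m\}^{-1}\sum_k(w_k^\chi)^2\mu_k$ at $(H,S)$. The argument for the record term shows that the characteristic function of $\sqrt{\I(H,S)}(\widehat H-H)$ is asymptotically that of a centred normal mixture with variance
$$
\frac{\I}{(\I^\chi)^2}\Big\{2\sum_k(w_k^\chi\mu_k)^2+\frac1{1-\eta}\sum_k(w_k^\chi)^2\mu_k\Big\}\quad\text{at }(H,S).
$$
By \eqref{eq:ident} and the first relation in \eqref{eq:sum}, this tends to one as $\eta\to0$ and $\kappa\to\infty$, uniformly for large $m$, $H\in\Theta$ and $S\in[1/K,K]$. So the upper limit of the worst-case bounded-Lipschitz distance from $N(0,1)$ can be made arbitrarily small by fixed choices of $K,\eta,\chi$. A diagonal sequence of choices proves (b), with $\tilde\I=\I(\tilde H,\tilde S)$.
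\end{proof}

It remains to separate the quadratic forms from the path norm. Lemma~8 of \cite{V1} does this for a fixed wavelet window. The version below allows any diffuse weights, and it also gives the second moments needed in Section~\ref{sec:lower}.

\begin{lemma}[Independence from the path norm]\label{lem:indep}
Let $X=\sum_ka_k(y_k^2-1)$, where the $a_k$ are deterministic, $v=2\sum_ka_k^2\lesssim1$ and $\max|a_k|\to0$. For fixed $t$ and a fixed smooth compactly supported $g$,
$$
\E\{g(S)e^{itX}\}=e^{-t^2v/2}\,\E g(S)+o(1),\qquad\E\{g(S)X^2\}=v\,\E g(S)+o(1).
$$
\end{lemma}

\begin{proof}
The hypotheses imply $\sum_k|a_k|/k\to0$. By Lemma~\ref{lem:cov}, $\E X\to0$ and $\|\diag(a)E\|_F\to0$, where $a_n=0$. Hence $\Var X=2\tr\{\diag(a)R\}^2=v+o(1)$. Write $y=R^{1/2}z$ with $z$ standard normal. Then $X_0=X-\E X=z^\top Az-\tr A$ with $A$ symmetric and $\|A\|\to0$, and $S=z^\top Gz$ with $G\ge0$ and $\tr G\le1$. Gaussian integration by parts gives
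$$
\E\{X_0g(S)\phi(X_0)\}=2\E\{\|Az\|^2g(S)\phi'(X_0)\}+2\E\{z^\top AGz\,g'(S)\phi(X_0)\}.
$$
In $L^2$, $z^\top AGz=O(\|A\|\tr G)$ and $2\|Az\|^2-\Var X=O(\|A\|\|A\|_F)$, and both tend to zero. The choice $\phi(x)=x$ proves the second claim. The choice $\phi(x)=e^{itx}$ shows that $c(t)=\E\{g(S)e^{itX_0}\}$ satisfies $c'(t)=-tvc(t)+o(1)$ locally uniformly, which proves the first.
\end{proof}

\section{Optimality}\label{sec:lower}

\subsection{Lower Bound for All Protocols}

Quantum mechanics enters the lower bound through one inequality, a form of the quantum Cram\'er--Rao bound. Under coherent access, draw $\A_B$ once, uniformly among the real orthogonal matrices with first column $\ket B$. The resulting average risk is at most the worst-case risk.

\begin{lemma}[Sensitivity of a protocol]\label{lem:grad}
Let $\widehat H$ be a bounded output of any protocol. Let $F(b)$ and $\sigma^2(b)$ be its mean and variance when $\ket B$ is the real unit vector $b$. Then $F$ is smooth on the sphere and $\|\nabla F(b)\|^2\le4T\sigma^2(b)$.
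\end{lemma}

\begin{proof}
Outcome probabilities are polynomials of degree at most $2Q$ in the entries of $b$ or of $\A_B$, so $F$ is smooth. For a unit vector $b'\perp b$, let $O_t=\exp\{t(b'b^\top-bb'^\top)\}$. Along a smooth path of pure states $\phi_t$, any measurement has Fisher information at most $4\|\partial_t\phi_t\|^2$. Indeed, the probability $p=\langle\phi_t,M\phi_t\rangle$ of an outcome with operator $M\ge0$ satisfies $(\partial_tp)^2\le4p\langle\partial_t\phi_t,M\partial_t\phi_t\rangle$, and these operators sum to $I$.

Under sampling access $\phi_t=(O_tb)^{\otimes Q}$, and the information is at most $4Q$. Under coherent access replace $\A_B$ by $O_t\A_B$, which has the prescribed law for the state $O_tb$. The generator of $O_t$ has norm one, so a circuit with $d$ queries has $\|\partial_t\phi_t\|\le d$. The scores of successive circuits are martingale differences. The information in the whole transcript, together with $\A_B$, is therefore at most $4\E\sum_id_i^2\le4QD$. In both cases the Cauchy--Schwarz inequality bounds the squared derivative of $F$ in the direction $b'$ by $4T\sigma^2(b)$.
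\end{proof}

\begin{theorem}[Local asymptotic minimax bound]\label{thm:lower}
Let $H_0$ be interior to $\Theta$ and put $m_0=m(H_0)$. For every sequence of protocols, under sampling access or coherent access of any depth,
$$
\lim_{a\to\infty}\ \lim_{M\to\infty}\ \liminf_{n,Q\to\infty}\ \sup_{|H-H_0|\le a/\sqrt{m_0}}\E\min\{\I(H,S)(\widehat H-H)^2,\ M\}\ \ge\ 1 .
$$
Under coherent access the supremum also runs over the assignments $B\mapsto\A_B$. The estimators of Theorem~\ref{thm:clt} attain equality.
\end{theorem}

\begin{proof}
Attainment follows from the uniformity in Theorem~\ref{thm:clt}, because the loss is bounded and continuous. For the inequality, give $H$ the prior density $\varpi(H)\propto\cos^2\{\pi\sqrt{m_0}(H-H_0)/(2a)\}$ on the stated interval. Its Fisher information is $\pi^2m_0/a^2$. Expectations now include this prior. On its support $m/m_0\to1$. We project $\widehat H$ onto the support, which does not increase the loss.

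Extend the function $F$ of Lemma~\ref{lem:grad} to a function of $\xi\ne0$ that is homogeneous of degree zero. It does not depend on $H$, and
\begin{equation}\label{eq:sobolev}
\E\{(\widehat H-H)^2\mid H,B\}\ge(F-H)^2+\frac S{4T}\|\nabla F\|^2,\qquad\langle\xi,\nabla F\rangle=0 .
\end{equation}

Fix $s>0$, $\eta\in(0,1)$ and a smooth $g$ with $0\le g\le1$, supported in $[s,(1+\eta)s]$. Evaluate all weights at $(H,s)$. Extend them to the index $n$ by putting $\lambda_n=n^{-1-2H}$ and $\ell_n=-2\log n$, leaving $\bar\ell$ unchanged. Since $\nu_n\lesssim(m/n)^{1+2H}$,
\begin{equation}\label{eq:last}
\rho_n^2+\mu_nw_n^2\lesssim\nu_nL_n^2\lesssim m/n .
\end{equation}

\emph{Coordinates.} Let $\Lambda=\diag(\lambda_1,\dots,\lambda_n)$. Expanding $B_0$ in the cosine basis gives $\xi=\Xi\Lambda^{1/2}y$, where
$$
(\Xi z)_k=z_k\ \ (1\le k<n),\qquad(\Xi z)_0=\beta^\top z,\qquad\beta_k=-\sqrt2\cos(\omega_k/2)\ \ (k<n),\qquad\beta_n=\sqrt n .
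$$
The matrix $\Xi$ is invertible and does not depend on $H$.

\emph{A flow of records.} Write $\dot R=\dot R_0+A+A^\top$, where $\dot R_0$ keeps the entries with both indices at most $m$, and $A$ is lower triangular with zero rows for $k\le m$. Let $q$ be the multiple of $(\beta_k1_{k\le m/2})_k$ with $\beta^\top q=1$. Then $\|q\|^2\lesssim1/m$ and $\|\Lambda^{-1/2}q\|^2\lesssim m^{2H}$. Define
$$
Z=\Lambda^{1/2}\{\tfrac12\diag(w)+AR^{-1}\},\qquad U=-\diag(\rho)+AR^{-1}-\Lambda^{-1/2}q\beta^\top Z,
$$
and let $\mathcal D=\partial_H+\langle Uy,\nabla_y\rangle$ act on functions of $(H,y)$. Because $\frac12\ell_k-\rho_k=\frac12\bar\ell+\frac12w_k$,
\begin{equation}\label{eq:flow}
\mathcal D\xi=\tfrac12\bar\ell\,\xi+V,\qquad V=\Xi(I-q\beta^\top)Zy .
\end{equation}
The radial term does not change the quantum state. The term containing $q$ was chosen to make $V_0=0$.

\emph{Velocity of the state.} If $m=n$, then $A=0$. Otherwise $T=m^{1+2H}$, and Lemma~\ref{lem:cov} gives
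$$
T\|\Lambda^{1/2}A\|_F^2\lesssim T\sum_{m<k<n}\frac{\lambda_k}k+T\lambda_n\lesssim1,\qquad T\|A^\top\Lambda^{1/2}\beta\|^2\lesssim T\sum_{m<k\le n}\beta_k^2\lambda_k\lesssim m .
$$
By \eqref{eq:ident} and \eqref{eq:last}, also $T\sum_{k\le n}\beta_k^2\lambda_kw_k^2\lesssim m$. Hence $\|Z^\top\beta\|^2\lesssim m/T$, and
\begin{equation}\label{eq:rankone}
T\|q\beta^\top Z\|_F^2\lesssim1,\qquad\|\Lambda^{-1/2}q\beta^\top Z\|_F^2\lesssim m^{1+2H}/T\le1 .
\end{equation}
Since $V_0=0$, it follows that
\begin{equation}\label{eq:velocity}
2\sqrt{T/s}\,\|V\|\le\Big(\sum_k\mu_kw_k^2y_k^2\Big)^{1/2}+O_{L^2}(1).
\end{equation}
In particular $\E\|V\|^2\lesssim m/T\le1$. On the support of $g(S)$, $\mathcal DS=\bar\ell S+2\langle\xi,V\rangle$ is therefore $O_{L^2}(\log m)$.

\emph{Residual score.} Let $\varphi$ be the $N(0,R)$ density, and put $\Delta=\{\partial_H\varphi+\operatorname{div}_y(\varphi Uy)\}/\varphi$. This is the centred quadratic form in $y$ with matrix $\frac12R^{-1}\dot RR^{-1}-R^{-1}U$. The contributions of $A+A^\top$ and of $AR^{-1}$ cancel in the form, leaving
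$$
\diag(\rho)-R^{-1}E\diag(\rho)+\tfrac12R^{-1}\dot R_0R^{-1}+R^{-1}\Lambda^{-1/2}q\beta^\top Z .
$$
By Lemma~\ref{lem:cov}, \eqref{eq:sum} and \eqref{eq:last}, $\|E\diag(\rho)\|_F^2\lesssim1+\sum_k\rho_k^2/k\lesssim\log^3m$, $\|\dot R_0\|_F^2\lesssim\log m$, and $|\sum_k\rho_kE_{kk}|\lesssim\log^2m$. With \eqref{eq:rankone} this gives
\begin{equation}\label{eq:score}
\Delta=\sum_k\rho_k(y_k^2-1)+O_{L^2}(\log^2m).
\end{equation}

\emph{Integration by parts.} The function $\Phi=\varpi(H)g(S)^2(F-H)$ is continuously differentiable with compact support in $(H,y)$. Thus $\iint(\mathcal D\Phi+\Phi\Delta)\varphi\,dy\,dH=0$; no derivative of $U$ in $H$ is involved. By \eqref{eq:sobolev} and \eqref{eq:flow}, $\mathcal DF=\langle\nabla F,V\rangle$. Writing $g=g(S)$ and $\gamma=\E g^2$, we obtain
$$
\gamma=\E\{g^2\langle\nabla F,V\rangle\}+\E\big\{g(F-H)\,(g\Delta+g\varpi'/\varpi+2g'\mathcal DS)\big\}.
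$$
The Cauchy--Schwarz inequality and \eqref{eq:sobolev} yield
\begin{equation}\label{eq:cs}
\gamma^2\le\E\{g^2(\widehat H-H)^2\}\ \E\Big\{(g\Delta+g\varpi'/\varpi+2g'\mathcal DS)^2+\frac{4T}Sg^2\|V\|^2\Big\}.
\end{equation}
Put $\I_0=\I(H_0,s)$. By Lemma~\ref{lem:weights}, $\I(H,s)/\I_0\to1$ on the support of the prior. Lemma~\ref{lem:indep}, \eqref{eq:l2} and \eqref{eq:ident} show that
$$
\E\,g^2\Big[\Big\{\sum_k\rho_k(y_k^2-1)\Big\}^2+\sum_k\mu_kw_k^2y_k^2\Big]=\gamma\I_0+o(m_0).
$$
Since $S\ge s$ where $g\ne0$, \eqref{eq:velocity}, \eqref{eq:score} and the triangle inequality bound the last factor of \eqref{eq:cs} by $\I_0(\sqrt\gamma+e)^2$, with $e=O(1/a)+o(1)$. Consequently $\I_0\,\E\{g^2(\widehat H-H)^2\}\ge\gamma-2e$. The minimum in \eqref{eq:info} shows that $\I(H,S)\ge\I(H,s)/(1+\eta)$ where $g\ne0$. Hence
\begin{equation}\label{eq:local}
(1+\eta)\,\E\{g^2\I(H,S)(\widehat H-H)^2\}\ge\E g^2-O(1/a)-o(1).
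\end{equation}

\emph{Summing over the norm.} Fix $K$. Choose finitely many such functions $g_i$, supported in $[1/(2K),2K]$, with $\sum_ig_i^2\le1$ everywhere and with equality on $[1/K,K]$. On their supports the projected estimator has $\I(H,S)(\widehat H-H)^2\lesssim a^2$, so the truncation is inactive for large $M$. Summing \eqref{eq:local} bounds the truncated Bayes risk from below by
$$
(1+\eta)^{-1}\{\Pr(1/K\le S\le K)-O(1/a)-o(1)\}.
$$
Take the limits in the statement, and then let $\eta\to0$ and $K\to\infty$.
\end{proof}

\subsection{Cost}\label{sec:cost}

Proposition~\ref{prop:pilot} gives an error $O_p(m^{-1/2})$, and Theorem~\ref{thm:lower} excludes a locally uniform error $o_p(m^{-1/2})$. The minimax rate is therefore
$$
m^{-1/2}\asymp n^{-1/2}+T^{-1/(4H+2)} .
$$
The second term is $Q^{-1/(4H+2)}$ for copies and $Q^{-1/(2H+1)}$ for unrestricted coherent queries. Root-$n$ accuracy is possible exactly when $T\gtrsim n^{1+2H}$. The budgets $n^{1+2H}$ and $n^{1/2+H}$, given in \cite{V1} as upper bounds for two particular readouts, are thus necessary for every protocol.

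The constant has a closed form on either side of the transition.

\begin{proposition}[Limiting information]\label{prop:cost}
Fix $H$ and $s$, and put $\alpha=1+2H$. If $T/n^\alpha\to0$, then
$$
\I(H,s)\sim2\Big\{\frac\pi{\alpha\sin(\pi/\alpha)}\Big\}^3\Big(\frac{2\kappa_HT}s\Big)^{1/\alpha}.
$$
If $T/n^\alpha\to\infty$, then $\I(H,s)\sim\frac n2\Var\{\partial_H\log f_H(\omega)\}$, where $\omega$ is uniform on $(0,\pi)$ and $f_H$ is the spectral density \eqref{eq:f} of the increments.
\end{proposition}

\begin{proof}
In the first case put $k_*=(2\kappa_HT/s)^{1/\alpha}$. For $k/k_*\to x$ we have $\nu_k\to\{2(1+x^\alpha)\}^{-1}$ and $\ell_k+2\log k_*-\dot\kappa_H/\kappa_H\to-2\log x$. Dominated convergence, justified by \eqref{eq:sum}, gives
$$
\frac\I{k_*}\to2\min_c\int_0^\infty\frac{(\log x-c)^2}{1+x^\alpha}\,dx=2G(1)(\log G)''(1),
$$
where $G(z)=\int_0^\infty x^{z-1}(1+x^\alpha)^{-1}dx=\pi/\{\alpha\sin(\pi z/\alpha)\}$. Since $(\log G)''(1)=G(1)^2$, this is the first claim. In the second case $\nu_k\to\frac12$ uniformly and $\ell_k=-2\log n+\partial_H\log f_H(\omega_k)$. The claim follows by convergence of Riemann sums, the singularity at zero being logarithmic.
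\end{proof}

The second expression is the asymptotic Fisher information for $H$ in the fully observed record with unknown variance \cite{Dahlhaus}. With $Q/n^{1+2H}\to\infty$, the cosine readout therefore reaches the classical Cram\'er--Rao bound.

\section{Discussion}\label{sec:discussion}

Under sampling access the first-order problem is solved at every budget. One circuit, consisting of the mirror and a Fourier transform, is asymptotically as informative as any joint measurement. It has $O(\log^2n)$ gates beyond the preparation and depends on neither $H$ nor $Q$. All adaptation takes place in the classical weights, and $\widehat H\pm1.96\,\tilde\I^{-1/2}$ is an asymptotic $95\%$ interval.

Coherence of depth $D$ multiplies the effective number of copies by $D$. We have proved this for the rate at every depth, and for the constant under the hypotheses of Theorem~\ref{thm:clt}(b). We have not determined the optimal constant when $D$ is comparable with $Q$ or with $Q^{H/(1+H)}$. All results are asymptotic and assume ideal gates, and we report no finite-sample experiments.

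\appendix
\section*{Appendix}
\section{Covariance of the Cosine Coefficients}\label{app:cov}

\begin{proof}[Proof of Lemma~\ref{lem:cov}]
Let $\gamma$ be the autocovariance of $x$. Its spectral density, normalized so that its Fourier coefficients are $\gamma(h)$, is \cite{Beran}
\begin{equation}\label{eq:f}
f_H(\omega)=4\Gamma(1+2H)\sin(\pi H)\sin^2(\omega/2)\sum_{j\in\mathbb Z}|\omega+2\pi j|^{-1-2H}.
\end{equation}
On $(0,\pi]$, the logarithm of $f_H(\omega)/\omega^{1-2H}$ and its derivative in $H$ are bounded. Put $a_k=4\sin^2(\omega_k/2)$ and $s_k(t)=\sqrt{2/n}\sin\omega_kt$. The $s_k$ form an orthonormal basis on $\{1,\dots,n-1\}$. Summation by parts gives $\langle e_k,B\rangle=-a_k^{-1/2}\langle s_k,x\rangle$, and $\lambda_k=n^{-1-2H}f_H(\omega_k)/a_k$. Thus
$$
y_k=-f_H(\omega_k)^{-1/2}\langle s_k,x\rangle\quad(k<n),\qquad y_n=x_0 .
$$

\emph{An exact formula.} Put $b=b(u)=2\cosh u-2$ and $c_H=1/\{2\Gamma(-2H)\}$, which is smooth in $H$ and vanishes at $H=\frac12$. For $H\ne\frac12$,
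$$
t^{2H}=2c_H\int_0^\infty(e^{-ut}-1+ut1_{H>1/2})\,u^{-1-2H}du .
$$
Taking second differences gives
\begin{equation}\label{eq:laplace}
\gamma(h)=c_H\int_0^\infty e^{-uh}\,b\,u^{-1-2H}du\qquad(h\ge1),
\end{equation}
which also holds for $H=\frac12$. Let $(\mathcal Lz)_t=(2+b)z_t-z_{t-1}-z_{t+1}$. For any sequence $z$,
\begin{equation}\label{eq:green}
(a_l+b)\langle s_l,z\rangle=\langle s_l,\mathcal Lz\rangle+s_l(1)\{z_0-(-1)^lz_n\}.
\end{equation}
For $z_t=e^{-ut}$ we have $\mathcal Lz=0$, and so
\begin{equation}\label{eq:edge}
\sum_{t=1}^{n-1}e^{-ut}s_k(t)=s_k(1)\,\frac{1-(-1)^ke^{-un}}{a_k+b}.
\end{equation}
Next take $z_t=\sum_{r=1}^{n-1}e^{-u|t-r|}s_k(r)$. Then $\mathcal Lz=2\sinh(u)s_k$, $z_0$ equals \eqref{eq:edge}, and $z_n=-(-1)^kz_0$. By \eqref{eq:green},
$$
\langle s_l,z\rangle=\frac{2\sinh u}{a_k+b}\,\delta_{kl}+\{1+(-1)^{k+l}\}s_k(1)s_l(1)\frac{1-(-1)^ke^{-un}}{(a_k+b)(a_l+b)} .
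$$
The coefficient of $\delta_{kl}$ is the Poisson kernel $\sum_he^{-u|h|+ih\omega_k}$. Abel summation in \eqref{eq:laplace}, with dominated convergence, shows that
$$
f_H(\omega_k)=1+c_H\int_0^\infty\Big(\frac{2\sinh u}{a_k+b}-1\Big)b\,u^{-1-2H}du .
$$
Integrating $\langle s_l,z\rangle-\delta_{kl}$ as in \eqref{eq:laplace}, we conclude that for $k,l<n$
$$
E_{kl}=\frac{c_H\{1+(-1)^{k+l}\}s_k(1)s_l(1)}{\{f_H(\omega_k)f_H(\omega_l)\}^{1/2}}\int_0^\infty\frac{\{1-(-1)^ke^{-un}\}\,b}{(a_k+b)(a_l+b)}\,\frac{du}{u^{1+2H}} .
$$
Likewise $E_{nn}=0$, and by \eqref{eq:edge}
$$
E_{kn}=-\frac{c_Hs_k(1)}{f_H(\omega_k)^{1/2}}\int_0^\infty\frac{\{1-(-1)^ke^{-un}\}\,b}{a_k+b}\,\frac{du}{u^{1+2H}} .
$$

\emph{Upper bounds.} Substitute $u=\omega_kv$, and use $b/(a_k+b)\lesssim\min(1,v^2)$, $(a_l+b)^{-1}\lesssim\omega_l^{-2}$ and $s_k(1)\lesssim n^{-1/2}\omega_k$. For $k\le l<n$, the entry $E_{kl}$ is $l^{-1}(l/k)^{H-1/2}$ times a function of $H$ that is bounded together with its derivative. The same holds for $E_{kn}$ with the factor $n^{-1/2}(n/k)^{H-1/2}$. Fix $\vartheta\in(0,\frac12)$ larger than $\max\Theta-\frac12$. Then
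$$
\bar E_{kl}\lesssim l^{-1}(l/k)^\vartheta\quad(k\le l<n),\qquad\bar E_{kn}\lesssim n^{-1/2}(n/k)^\vartheta .
$$
These bounds give $|E_{kk}|\lesssim1/k$ and $\sum_l\bar E_{kl}^2\lesssim1/k$ for $k<n$. They also show that the last row has bounded Euclidean norm. On the remaining block $\sum_{l<n}\bar E_{kl}l^{-1/2}\lesssim k^{-1/2}$, so Schur's test gives $\|\bar E\|\lesssim1$.

\emph{Lower bound.} Let $\chi$ be a fixed even, smooth, compactly supported function equal to one on $[-1,1]$. Extend $s_k$ to $\mathbb Z$ by $\phi_k(t)=\sqrt{2/n}\,\chi(t/n)\sin\omega_kt$. By Poisson summation, the even function $\mathcal K(\omega)=\sum_t\chi(t/n)e^{-i\omega t}$ satisfies $|\mathcal K|+|\mathcal K'|/n\lesssim n(1+n|\omega|)^{-3}$ on $[-\pi,\pi]$. The Fourier series $\hat\phi_k(\omega)$ is a multiple of $\mathcal K(\omega-\omega_k)-\mathcal K(\omega+\omega_k)$ and vanishes at zero. With $\zeta=n|\omega|/\pi$,
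$$
|\hat\phi_k(\omega)|\lesssim\sqrt n\,\min(1,\zeta)(1+|\zeta-k|)^{-3},\qquad\int_{-\pi}^\pi|\hat\phi_k|\lesssim n^{-1/2}.
$$
Let $z$ be supported on $\{1,\dots,n-1\}$. Parseval's identity and the Cauchy--Schwarz inequality give
$$
\sum_kf_H(\omega_k)\langle z,s_k\rangle^2\lesssim\int_{-\pi}^\pi|\hat z(\omega)|^2\min(1,\zeta)\sum_k\frac{(k/n)^{1-2H}}{(1+|\zeta-k|)^3}\,d\omega .
$$
The factor multiplying $|\hat z|^2$ is $\lesssim(\zeta/n)^{1-2H}\asymp f_H(\omega)$. For $\zeta\ge1$ this follows from $(k/\zeta)^{1-2H}\le1+|\zeta-k|$, and for $\zeta<1$ from $\zeta\le\zeta^{1-2H}$. The right side is therefore $\lesssim\Var\langle z,x\rangle$. Hence the covariance of $y'=(y_1,\dots,y_{n-1})$ is bounded below by $c^2I$ for a constant $c>0$.

Finally, by the Kolmogorov--Szeg\H o formula, the conditional variance of $x_0$ given $x_1,x_2,\dots$ is $\exp\{(2\pi)^{-1}\int_{-\pi}^\pi\log f_H\}\gtrsim1$. The standard deviation of $\langle v,y'\rangle+v_ny_n$ is thus $\gtrsim|v_n|$, and it is also at least $c\|v\|-|v_n|$. Together these bounds give $\|R^{-1}\|\lesssim1$.
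\end{proof}

\end{document}
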